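# Sharp Limits on Maximizing Behavioral Entropy by Reward Design

Claude

*Autonomous unpublished manuscript*

## Abstract

Behavioral entropy (BE) has been proposed as an objective for generating offline reinforcement learning (RL) datasets, to be maximized by giving a suitable reward to a standard RL method. We determine how close any such procedure can come to the maximum in the worst case. We consider unichain Markov decision processes with $M$ states and arbitrarily many actions, and algorithms that may submit any rewards to an exact planner. Under the usual conditioning $\beta=(\log M)^{1-\alpha}$ of Prelec's weighting, the best approximation ratio with polynomially many planner calls is $M^{\rho+o(1)}$, where

$$\rho=1-1/\alpha\quad(\alpha\ge1),\qquad \rho=\alpha^{1/(1-\alpha)}(1-\alpha)^{1/\alpha}\quad(\alpha<1).$$

Shannon entropy is thus the only member of this family with a subpolynomial ratio. We also find the exponent for larger budgets, using a formula that holds for all probability weightings satisfying a doubling condition. Finally, for fixed rational $\alpha>1$ and $\beta>0$, a polynomial-time algorithm given the whole transition table can achieve ratio $O(M)$ but not $M^{1-\varepsilon}$, even with two actions. This last bound assumes $\mathrm{NP}\not\subseteq\mathrm{BPP}$ when $\alpha\ge2$, and that NP has no randomized quasi-polynomial algorithms when $\alpha<2$.

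## 1 Introduction

Entropy objectives suit dataset generation partly because they reduce to ordinary RL. Hazan et al. (2019) showed that a smooth concave function of the state occupancy measure can be maximized by solving a short sequence of reward maximization problems and mixing the resulting policies. Their method also covers Shannon entropy. Zahavy et al. (2021) developed a general version of this reduction.

Suresh et al. (2024) introduced *behavioral entropy* by composing Shannon entropy with the probability weighting of Prelec (1998). Suttle, Suresh and Nieto-Granda (2025) extended it to continuous spaces and general weightings. They derived a nearest neighbor reward, proposed using it with any standard RL method to maximize BE approximately, and obtained strong offline RL results. Their derivation involves several approximations and has no optimization guarantee. Since BE need not be concave, the earlier reductions do not supply one. This leaves open what could be guaranteed with better rewards, exact densities and a perfect RL method.

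This paper answers that question for finite state spaces. The closest lower bounds we know of are the NP-hardness of maximizing sums of sigmoids (Udell & Boyd, 2013), the hardness of minimizing state entropy to within a small additive constant (Akshay et al., 2026), and oracle bounds for norm maximization (Brieden et al., 2001). None of these gives an approximation ratio for BE. Our contributions are as follows.

- **General weightings.** Under a doubling condition, one explicit quantity determines the best ratio for a given number of planner calls, up to powers of $\log M$ and of the doubling constant (Theorem 1).
- **Exact exponents for BE.** Under the usual conditioning, we compute the exponent for every $\alpha$ and every budget from polynomial to exponential (Theorem 2). Rewards that are indicators of sets of states, up to sign, attain it.
- **Hardness with known dynamics.** For fixed $\beta$ and $\alpha>1$, optimizing the contribution of a single state is nearly the best polynomial-time method, under the complexity assumptions above (Theorem 3).

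## 2 Behavioral Entropy Maximization with a Planner

**Behavioral Entropy.** For a probability weighting function $w$ and a distribution $d$ in the simplex $\Delta_M$, write

$$H(d)=\sum_{i=1}^M\phi(d_i),\qquad \phi(x)=-w(x)\log w(x).$$

This is also the differential BE of a density that takes the value $d_i$ on the $i$th of $M$ disjoint unit cubes. Prelec's weighting is $w(x)=e^{-\beta(-\log x)^\alpha}$. We call it *conditioned* if $\beta=(\log M)^{1-\alpha}$, the choice of Suresh et al. (2024). In that case

$$\phi(M^{-t})=t^\alpha M^{-t^\alpha}\log M. \tag{1}$$

Conditioned BE can favor concentration. For $M=512$ and $\alpha=2$, the uniform distribution has $H=9\log2$, while the uniform distribution on 64 states has $H=16\log2$. So the maximality of the uniform distribution, which Suttle et al. (2025) quote for this conditioning, does not hold for all parameters.

Our general result uses only the following property of $\phi$.

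**Definition 1.** A continuous $\phi:[0,1]\to[0,\infty)$ with $\phi(0)=0$ and $\phi>0$ on $(0,1)$ is **$\Lambda$-regular** if $\phi(x)\le\Lambda\phi(y)$ whenever $x\le4y$ and $y\le1/2$.

**Reward Design Algorithms.** Consider an average-reward Markov decision process (MDP) with states $[M]$, a finite action set and transition kernel $P$. We assume it is unichain: every stationary policy has a single recurrent class. The set $\mathcal D$ of state occupancy measures is then the convex hull of those of the deterministic stationary policies (Puterman, 2014, Ch. 8). Mixing policies, or pooling their datasets, takes convex combinations in $\mathcal D$. Let $\mathrm{OPT}=\max_{d\in\mathcal D}H(d)$.

**Definition 2.** A **$Q$-call algorithm** knows the state and action sets and makes at most $Q$ calls of two kinds.

- A *planning call* submits any reward $r(s,a)$. It receives an optimal deterministic stationary policy and its exact state occupancy measure.
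- A *model call* submits $(s,a)$ and receives $P(\cdot\mid s,a)$.

The algorithm may be adaptive and randomized, and its computation is unrestricted. It outputs a finite mixture of stationary policies. It has **ratio** $R$ if, for every unichain MDP on $M$ states and every tie-breaking rule of the planner, its output has $H\ge\mathrm{OPT}/R$ with probability at least $1/2$. We write $R(Q)$ for the infimum of achievable ratios.

A model call can simulate an environment step. The definition therefore covers any scheme that repeatedly computes an intrinsic reward from sampled data and retrains on it, even if the training is perfect.

## 3 Reward Design for General Probability Weightings

For $T\ge1$, define

$$K(d,p)=\sum_{i=1}^M\min\{1,d_i/p\},\qquad 
\Gamma(T)=\sup_{d\in\Delta_M,\ 0<p\le1/2}\ \frac{K(d,p)\,\phi(p)}{T\phi(p)+H(d)}. \tag{2}$$

The numerator is the value obtained by capping the entries of $d$ at $p$ and repacking that mass into states of probability $p$. The denominator reflects two things an algorithm can do: accept $d$ as it is, or raise $T$ states to probability $p$ by exhaustive search. The next theorem says that no algorithm can guarantee much more.

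**Theorem 1.** *Let $\phi$ be $\Lambda$-regular, $M\ge4$ and $\ell=\lceil\log_2(4M)\rceil$.*

*(a) For every integer $T\ge1$, a deterministic algorithm with at most $M^{T+3}$ planning calls has ratio $54\,\ell\Lambda\max\{1,\Gamma(T)\}$. Its rewards are indicators of sets of states, up to sign.*

*(b) For every $Q\ge1$,*
$$R(Q)\ge\frac{\Gamma(\log(20QM))}{32\,\ell\Lambda^3}.$$

For $T'\ge T$ we have $\Gamma(T')\le\Gamma(T)\le(T'/T)\Gamma(T')$. Hence, for $Q\ge M^4$, the theorem shows that $R(Q)$ equals $\max\{1,\Gamma(\log Q)\}$ up to a factor $O(\Lambda^4\log^3M)$.

Part (a) uses the continuous greedy method (Calinescu et al., 2011). Part (b) hides a random set of states, an idea used for submodular problems by Goemans et al. (2009) and Svitkina & Fleischer (2011). Here one action concentrates mass on the hidden set. For each reward the algorithm is likely to try, some action with much smaller BE does at least as well, so the planner need not reveal the good action. All proofs are in the appendix.

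## 4 Behavioral Entropy under Prelec's Weighting

**Conditioned Weighting.** For $\alpha\ne1$, let $t_*=\alpha^{1/(1-\alpha)}$ and $\gamma=|t_*-t_*^\alpha|$.

**Theorem 2.** *Fix $\alpha>0$ and $\tau\ge0$, and use the conditioned weighting. If $Q\ge M^4$ and $\log Q=M^{\tau+o(1)}$ as $M\to\infty$, then $R(Q)=M^{\rho(\alpha,\tau)+o(1)}$, where*

$$\rho(\alpha,\tau)=\begin{cases}(1-1/\alpha)(1-\tau)&\text{if }\alpha>1,\ \tau\le1,\\ (\gamma+\tau)^{1/\alpha}-\tau&\text{if }\alpha<1,\ \tau\le t_*,\\ 0&\text{otherwise.}\end{cases}$$

Polynomial budgets have $\tau=0$. Since $\gamma=(1-\alpha)t_*^\alpha$ for $\alpha<1$, this gives the formulas in the abstract. Table 1 lists the exponents for Shannon entropy and for the values of $\alpha$ tested by Suttle et al. (2025).

| $\alpha$ | 0.2 | 0.5 | 0.7 | 0.9 | 1 | 1.5 | 2 | 3 | 5 |
|---|---|---|---|---|---|---|---|---|---|
| $\rho(\alpha,0)$ | 0.044 | 1/16 | 0.055 | 0.027 | 0 | 1/3 | 1/2 | 2/3 | 4/5 |
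| least $\tau$ with $\rho=0$ | 0.134 | 1/4 | 0.305 | 0.349 | 0 | 1 | 1 | 1 | 1 |

*Table 1: Exponents from Theorem 2. Decimals are rounded.*

For $\alpha>1$, the loss can also be large in absolute terms.

**Corollary 1.** *Fix $\alpha>1$ and use the conditioned weighting. For large $M$ and every $Q$-call algorithm with $\log Q\le M^{t_*^\alpha}$, there are an MDP and a planner for which $\mathrm{OPT}\ge M^{\gamma-o(1)}$, while the output has $H=O(\log^{2\alpha+1}M)$ with probability at least $0.9$.*

For $\alpha=2$, an algorithm making $\exp(M^{1/4})$ calls may thus find only polylogarithmic BE when $M^{1/4-o(1)}$ is available.

**Fixed Weighting and Known Dynamics.** The MDPs above have very large action sets, which is no obstacle for concave objectives but prevents the algorithm from reading the whole model. We now give it the whole model. We also hold $\beta$ fixed as $M$ grows. This is closer to the experiments of Suttle et al. (2025), where $\beta$ depends on the representation dimension and not on the size of the state space.

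**Theorem 3.** *Fix rationals $\alpha>1$, $\beta>0$ and $\varepsilon\in(0,1)$. For unichain MDPs given by rational transition tables, ratio $O(M)$ is achievable in polynomial time. Suppose a randomized polynomial-time algorithm achieves ratio $M^{1-\varepsilon}$ on all such MDPs with two actions. Then $\mathrm{NP}\subseteq\mathrm{BPP}$ if $\alpha\ge2$, and $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{\operatorname{polylog}n})$ if $1<\alpha<2$.*

In contrast, for fixed $\beta$ and $\alpha<1$, polynomially many planning calls achieve ratio $O(\log M)$ (Appendix A.2).

## 5 Conclusion

We determined the exponent of the best ratio that reward design can guarantee for conditioned BE. With polynomially many calls it is positive for every $\alpha\ne1$, and better density estimators, rewards or RL methods cannot reduce it. These are worst-case statements about the value of BE, so they do not contradict the reported usefulness of BE-generated datasets. For $\alpha<1$ our lower bound is multiplicative only. We have not determined the best polynomial-time ratio for conditioned BE when the transition table is given.

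## A Appendix

### A.1 Proof of Theorem 1

Regularity forces $\Lambda\ge1$. At most one entry of a distribution exceeds $1/2$, so regularity also gives

$$H(d)\ge(j-1)\phi(p)/\Lambda\quad\text{if at least }j\text{ entries of }d\text{ are at least }p/2. \tag{3}$$

**Lemma 1.** *Let $U\subseteq[M]$, $p>0$ and $f(x)=\sum_{i\in U}\min\{x_i,p\}$. With at most $|U|+1$ planning calls, one can find a mixture whose occupancy $d$ satisfies $f(d)\ge(1-1/e)\max_{\mathcal D}f$.*

*Proof.* Start from $x(0)=0$. Submit the indicator of $U'=\{i\in U:x_i<p\}$, receive an occupancy $y$, and move with velocity $y$ until $U'$ shrinks. Repeat until time 1. Then $x(1)$ is a convex combination of the answers. For any $d'\in\mathcal D$, at all but finitely many times,

$$\frac{d}{dt}f(x)=\sum_{i\in U'}y_i\ge\sum_{i\in U'}d'_i\ge f(d')-p|U\setminus U'|\ge f(d')-f(x).$$

Integrating proves the claim. ∎

*Proof of Theorem 1(a).* First submit $\pm\mathbf 1_{\{i\}}$ for each state $i$. This reveals the range of each coordinate on $\mathcal D$, and hence $\nu=\max_i\max_{d\in\mathcal D}\phi(d_i)$. A mixture of two of the answers has $H\ge\nu$, and

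$$\nu\le\mathrm{OPT}\le M\nu. \tag{4}$$

We may assume $\nu>0$. For $k=1,\dots,\ell$, let $p_k$ be the least solution of $\phi(p_k)=2^{-k}\nu$. Apply Lemma 1 at each $p_k$, with $U=[M]$ and with every nonempty $U$ of size at most $T$. Return the best mixture found, including the one from the first step, and call its value $\mathrm{ALG}$. The number of calls is at most $2M+\ell(M^T+1)(M+1)\le M^{T+3}$.

Let $d^*$ be optimal and put $U_k=\{i:d_i^*\ge p_k\}$. A state with $2^{-k}\nu<\phi(d_i^*)\le2^{1-k}\nu$ belongs to $U_k$. States with $\phi(d_i^*)\le2^{-\ell}\nu$ contribute at most $\mathrm{OPT}/4$ in total. So for some $k$, writing $n=|U_k|$ and $p=p_k$,

$$\mathrm{OPT}\le3\ell\,n\phi(p). \tag{5}$$

Take $U\subseteq U_k$ of size $j=\min\{n,T\}$. The mixture computed for $U$ has at least $j/4$ entries of size at least $p/2$. Otherwise its $f$-value would be below $5jp/8<(1-1/e)jp$. By (3) and $\mathrm{ALG}\ge\nu\ge\phi(p)$, we get $j\phi(p)\le8\Lambda\,\mathrm{ALG}$. With (5), this settles the case $n\le T$.

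If $n>T$, then $n\ge2$, so $p\le1/2$. The mixture $d$ computed for $[M]$ has $K(d,p)\ge n/2$. Therefore

$$n\phi(p)\le2\Gamma(T)\big(T\phi(p)+H(d)\big)\le18\Lambda\Gamma(T)\,\mathrm{ALG},$$

and (5) finishes the proof. ∎

The lower bound rests on the following construction.

**Lemma 2.** *Let $d\in\Delta_M$ and $I\subseteq[M]$ with $|I|=N$. Let $1\le n\le N$ be an integer, and let $x>0$ satisfy $nx/N\le d_i/2$ for all $i\in I$. Put $T=\log(20QM)$ and*

$$y(z)=d+x\Big(z-\frac nN\mathbf 1_I\Big),\qquad 
Z=\Big\{z\in[0,1]^I:\ \sum_iz_i=n,\ \sum_i(z_i-2n/N)_+\le T\Big\},$$

*where $z$ is extended by zero outside $I$. For every $Q$-call algorithm and every $\eta>0$, there are a unichain MDP and a planner such that:*

1. *$y(\mathbf 1_S)\in\mathcal D$ for some $S\subseteq I$ with $|S|=n$;*
2. *with probability at least $0.9$, the output occupancy is within $\ell_1$ distance $\eta$ of $y(Z)$.*

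*Proof.* **Decoys.** The sequence $\zeta_j=\min\{j,\,n,\,T+2nj/N\}$, $0\le j\le N$, is concave and nondecreasing, with $\zeta_0=0$ and $\zeta_N=n$. Its increments $z_j$ are nonincreasing and lie in $[0,1]$. They satisfy

$$\sum_j(z_j-2n/N)_+=\max_j(\zeta_j-2nj/N)\le T.$$

So the finite set $Z_0$ of all arrangements of these increments on $I$ is contained in $Z$.

Fix $V\in\mathbb R^M$ and let $S$ be a uniformly random $n$-subset of $I$. Order $I$ by decreasing $V$, and let $X_j$ count the elements of $S$ among the first $j$. Comparison with sampling with replacement (Hoeffding, 1963, Thm. 4) gives $\mathbb E e^{X_j}\le e^{(e-1)nj/N}$. Since also $X_j\le\min\{j,n\}$, we have $\Pr(X_j>\zeta_j)\le e^{-T}$.

If $X_j\le\zeta_j$ for all $j$, then summation by parts and $X_N=\zeta_N$ give $\langle\mathbf 1_S,V\rangle\le\langle z,V\rangle$ for the arrangement $z$ that follows this order. Thus

$$\Pr\Big(\langle y(\mathbf 1_S),V\rangle>\max_{z\in Z_0}\langle y(z),V\rangle\Big)\le Me^{-T}=\frac1{20Q}. \tag{6}$$

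**The MDPs.** Take $A$ actions and give them independent uniform labels $\sigma(a)\in Z_0$. Let $\mathcal M_\sigma$ have $P(\cdot\mid s,a)=y(\sigma(a))$ for all $s$. Independently choose a uniform action $a^*$ and a uniform $S$. Form $\mathcal M'$ by replacing the transition law of $a^*$ with $y(\mathbf 1_S)$.

All these laws are probability vectors that are positive on $I$, so both MDPs are unichain. Always playing $a^*$ in $\mathcal M'$ gives property 1. Fix a planner for each $\mathcal M_\sigma$, and let the planner for $\mathcal M'$ give the same answer whenever that answer is correct for $\mathcal M'$.

**The two runs agree.** Fix the algorithm's random choices. Below, $o(1)$ refers to $A\to\infty$ and is uniform in those choices.

On $\mathcal M_\sigma$, the answer to a planning call is determined by $M$ actions and their labels, and the answer to a model call by one label. So, over all $\sigma$, the algorithm can submit at most $Q(A|Z_0|)^{MQ}$ different rewards. For each such reward $r$ and each state $s$, let $\mathrm{Top}(r,s)$ consist of $\lceil\sqrt A\rceil$ actions with the largest values of $r(s,\cdot)$, with ties broken by index. The probability that one of these sets misses a label is at most

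$$Q(A|Z_0|)^{MQ}\,M|Z_0|\,e^{-\sqrt A/|Z_0|}=o(1).$$

Suppose none does, and consider the run on $\mathcal M_\sigma$, which is independent of $(a^*,S)$. With probability $1-o(1)$, the action $a^*$ occurs in no model call, in no returned policy, and in no set $\mathrm{Top}(r,s)$ for a reward submitted in this run.

For each submitted reward $r$, let $J$ be its optimal average reward in $\mathcal M_\sigma$. Fix a solution $V$ of the optimality equation (Puterman, 2014, §8.4),

$$J+V(s)=\max_a\{r(s,a)+\langle y(\sigma(a)),V\rangle\}.$$

By (6), with probability at least $0.95$, each of these vectors $V$ has a label $z\in Z_0$ with $\langle y(\mathbf 1_S),V\rangle\le\langle y(z),V\rangle$. For each $s$, choose $a\in\mathrm{Top}(r,s)$ with that label. Then

$$r(s,a^*)+\langle y(\mathbf 1_S),V\rangle\le r(s,a)+\langle y(z),V\rangle\le J+V(s).$$

So $r(s,a)+\langle P(\cdot\mid s,a),V\rangle\le J+V(s)$ holds for all $(s,a)$ in $\mathcal M'$. Averaging under a stationary distribution shows that no policy in $\mathcal M'$ earns more than $J$. The returned policy avoids $a^*$, so it keeps its occupancy and still earns $J$. Every answer is therefore correct for $\mathcal M'$, and the two runs coincide.

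**The output.** Let the output on $\mathcal M_\sigma$ mix policies $\pi_k$ with weights $\lambda_k$. Put $m(a)=\sum_k\lambda_k\sum_s\pi_k(a\mid s)$. Since $\sum_am(a)=M$, we have $m(a^*)\le\eta/2$ with probability $1-o(1)$.

In $\mathcal M'$, the occupancy of this output is the average of the transition laws, weighted by action frequencies. The frequency of $a^*$ is at most $m(a^*)$, and every other law lies in the convex set $y(Z)$. So the event in property 2 has probability at least $0.95-o(1)$. Take $A$ large, average over the algorithm's random choices, and fix a suitable $(\sigma,a^*,S)$. ∎

**Lemma 3.** *Let $\phi$ be $\Lambda$-regular and $T=\log(20QM)$. Suppose the quotient $G$ in (2) at $(d,p)$ is at least $32\ell\Lambda$. For every $Q$-call algorithm, there are an MDP and a planner with*

$$\mathrm{OPT}\ge\frac{K(d,p)\phi(p)}{16\ell\Lambda},$$

*for which the output has $H\le2\Lambda^2(T\phi(p)+H(d))$ with probability at least $0.9$.*

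*Proof.* Write $K=K(d,p)$, and note that $K\ge GT\ge32\ell$. By (3), the number of entries of $d$ above $p$ is at most

$$1+\Lambda H(d)/\phi(p)\le\Lambda K/G\le K/4.$$

Entries of size at most $2^{-\ell}p$ contribute at most $1/4$ to $K$. The remaining entries therefore have total mass at least $Kp/2$. Split them into $\ell$ dyadic classes. For some $b\le p/2$, the set $I=\{i:b<d_i\le2b\}$ has size $N$ satisfying

$$Nb\ge Kp/(4\ell)\ge8p.$$

Choose $x\in[b,p]$ maximizing $\phi(x)/x$, and set $n=\lfloor Nb/(2x)\rfloor$. Then $4\le n\le N$, $nx/N\le b/2$ and $n-1\ge Nb/(4x)$. Apply Lemma 2. The vector $y(\mathbf 1_S)$ has $n$ entries of size at least $x$, so (3) gives

$$\mathrm{OPT}\ge\frac{(n-1)\phi(x)}\Lambda\ge\frac{Nb}{4\Lambda}\cdot\frac{\phi(p)}p\ge\frac{K\phi(p)}{16\ell\Lambda}.$$

Now let $z\in Z$ and $e_i=(z_i-2n/N)_+$. For $i\in I$,

$$y(z)_i\le\tfrac32d_i+xe_i\le4\max\{d_i,xe_i\},$$

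and this maximum is at most $p\le1/2$. If it equals $xe_i$, then $xe_i\in[b,p]$, so $\phi(xe_i)\le e_i\phi(x)\le\Lambda e_i\phi(p)$. Regularity now gives

$$H(y(z))\le\Lambda H(d)+\Lambda^2T\phi(p).$$

Since $H$ is uniformly continuous, a small enough $\eta$ in Lemma 2 gives the claim. ∎

*Proof of Theorem 1(b).* If $G\ge32\ell\Lambda$, Lemma 3 gives $R(Q)\ge G/(32\ell\Lambda^3)$. Otherwise the same inequality follows from $R(Q)\ge1$. Take the supremum over $(d,p)$. ∎

### A.2 Proofs of Theorem 2 and Corollary 1

Write $L=\log M$ and $u(x)=\beta(-\log x)^\alpha$, so that $\phi=ue^{-u}$. We take $M$ large, and positive constants $c,C$ do not depend on $M$.

We apply Theorem 1(a) with $T=\lfloor\log Q/L\rfloor-3$ and Theorem 1(b) with $T=\log(20QM)$. Both values are $M^{\tau+o(1)}$. It therefore suffices to establish regularity with $\Lambda=M^{o(1)}$ and to evaluate $\max\{1,\Gamma(T)\}$ for such $T$. Since $R(Q)$ is nonincreasing, we may assume $\tau\le1$ when $\alpha>1$ and $\tau\le t_*$ when $\alpha<1$.

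Let $G$ be the quotient in (2), and let $m=1-\max_id_i$. We use two bounds. First, $K(d,p)\le1+m/p$ gives

$$G\le1+\frac{m\phi(p)/p}{T\phi(p)+H(d)}. \tag{7}$$

Second, summing over all but the largest entry of $d$ shows that, for $0<c\le1$,

$$\phi(x)\ge c\,\phi(p)\min\{1,x/p\}\ \text{ for all }x\le1/2\quad\Longrightarrow\quad G\le1/c. \tag{8}$$

**The case $\alpha=1$.** Here $\phi$ does not depend on $M$. Near zero, $\phi$ increases and $\phi(x)/x$ decreases. On the rest of $(0,1/2]$, $\phi$ is bounded away from zero. Hence $\Lambda=O(1)$, and (8) gives $\Gamma=O(1)$. The same reasoning applies to fixed $\beta$ and $\alpha<1$, which proves the remark after Theorem 3.

**The case $\alpha<1$.** For large $M$ we have $u(1/2)\ge1$, so $\phi$ increases on $[0,1/2]$. If $y<x\le4y$, subadditivity of $s\mapsto s^\alpha$ gives $u(x)\le u(y)\le u(x)+2\beta$. So $\phi$ is regular with $\Lambda=e^{2\beta}=M^{o(1)}$.

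The function $t-t^\alpha$ decreases on $[0,t_*]$ to the value $-\gamma$ and then increases. By (1), $\phi(x)/x$ is therefore decreasing on $(0,M^{-t_*}]$ and is at least $M^{-\gamma}$ on $(0,1/2]$.

If $p\le M^{-t_*}$, then (8) gives $G\le1$. Otherwise write $p=M^{-t}$ with $t<t_*$. Using $H(d)\ge mM^{-\gamma}$ in (7), we get

$$G\le1+\min\{M^t/T,\ LM^{\gamma+t-t^\alpha}\}.$$

Put $t_0=(\gamma+\tau)^{1/\alpha}\le t_*$. Use the first term of the minimum for $t\le t_0$ and the second for $t\ge t_0$. This gives $\Gamma(T)\le M^{t_0-\tau+o(1)}$.

For the reverse bound, let $d$ be uniform on $\lceil M^{t_*}\rceil$ states and let $p=M^{-t_0}$. Then $K(d,p)=1/p$, so the numerator in (2) is $M^{t_0-\gamma-\tau+o(1)}$. Both terms of the denominator are $M^{-\gamma+o(1)}$. Hence $\Gamma(T)=M^{t_0-\tau+o(1)}$.

**The case $\alpha>1$.** We first show that

$$\phi(x)\le CLM^{\alpha-1}x^\alpha,\qquad H(d)\ge c\beta m^\alpha. \tag{9}$$

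Let $g(t)=t^\alpha-\alpha t+\alpha-1$, which is nonnegative by convexity. At $x=M^{-t}$,

$$\frac{\phi(x)}{LM^{\alpha-1}x^\alpha}=t^\alpha M^{-g(t)}\le t^\alpha e^{-g(t)}\le C.$$

For the second inequality, suppose first that $m\le1/2$. Then $\beta m^\alpha\le u(1-m)\le1$, so the largest entry contributes at least $\beta m^\alpha/e$. If $m>1/2$, the entries in $[1/(2M),1/2]$ carry at least half of the mass. Each such entry $x=M^{-t}$ has $t\le1+(\log2)/L$, so $L(t^\alpha-t)\le C$. Thus $\phi(x)/x=u(x)M^{t-t^\alpha}\ge c\beta$. This proves (9).

The function $\phi$ vanishes too quickly at zero to be regular, so we replace it with

$$\tilde\phi(x)=\phi(x)+\beta\min\{x,1-x\}^\alpha.$$

Over the entries of $d$, the added terms sum to at most $2\beta m^\alpha$. Hence the corresponding objective satisfies $H\le\tilde H\le CH$, and $R(Q)$ changes by at most a constant factor. Both bounds in (9) also hold for $\tilde\phi$ and $\tilde H$.

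To check regularity, let $x\le4y$ and $y\le1/2$. The added term at $x$ is at most $4^\alpha\tilde\phi(y)$. To bound $\phi(x)$, write $x=M^{-t}$ and distinguish two cases.

- If $t^{\alpha-1}\ge2\alpha$, then $\phi(x)/x^\alpha\le Lt^\alpha e^{-t^\alpha/2}\le L$. So $\phi(x)\le4^\alpha(L/\beta)\tilde\phi(y)$.
- Otherwise $t\le C$. Then $u(x)\le CL$ and $c\beta\le u(y)\le u(x/4)\le u(x)+C$. So $\phi(x)\le C(L/\beta)\phi(y)$.

Since $L/\beta=L^\alpha$, the function $\tilde\phi$ is $O(L^\alpha)$-regular.

For $\tilde\phi$, the denominator in (7) is at least $(T\tilde\phi(p))^{1-1/\alpha}\tilde H(d)^{1/\alpha}$. Applying (9) gives

$$\tilde\Gamma(T)\le1+CL\,(M/T)^{1-1/\alpha}.$$

For the reverse bound we may assume $T\le M$. Take

$$m=\tfrac12(T/M)^{1/\alpha},\qquad d=\Big(1-m,\frac m{M-1},\dots,\frac m{M-1}\Big),\qquad p=\frac1M.$$

Then $K(d,p)\tilde\phi(p)\ge mL$. By (9) and $\phi(1-m)\le\beta(2m)^\alpha$, both $T\tilde\phi(p)$ and $\tilde H(d)$ are at most $CLm^\alpha$. Hence $\tilde\Gamma(T)\ge cm^{1-\alpha}\ge c(M/T)^{1-1/\alpha}$. This completes the proof of Theorem 2. ∎

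*Proof of Corollary 1.* Apply Lemma 3 to $\tilde\phi$, with $d$ uniform on $[M]$ and $p=M^{-t_*}$. Then $K(d,p)\tilde\phi(p)=M^{\gamma+o(1)}$. Since $T=O(M^{t_*^\alpha})$, we also have $T\tilde\phi(p)+\tilde H(d)=O(L)$. The claim follows from $\Lambda=O(L^\alpha)$ and $H\le\tilde H\le CH$. ∎

### A.3 Proof of Theorem 3

The upper bound is (4). Its $2M$ planning problems are linear programs, and approximating $\phi$ and its peak loses only a constant factor.

For hardness, we use the following probabilistically checkable proof (PCP), which has $2k$ free bits. A *requirement* specifies the value of one Boolean variable. A *pattern* is a conjunction of $q$ requirements.

**Lemma 4** (Samorodnitsky & Trevisan, 2000). *Fix $k\ge2$, and let $q=k^2+2k$ and $F=4^k$. Given a list of constraints on $n$ Boolean variables, each a disjunction of $F$ patterns, it is NP-hard to distinguish:*

- *YES: some assignment satisfies at least half of the constraints;*
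- *NO: every assignment satisfies at most a $2^{1-k^2}$ fraction of them.*

We first amplify this gap by sampling, as in reductions for clique (Feige et al., 1996; Zuckerman, 1996). We then build an MDP whose occupancies are products of the scores defined below.

**Sampling.** Let $\eta=\varepsilon/6$. Choose $k$ odd and large enough that $D=2^{(k^2-3)/2}$ satisfies $4F\le(DF)^\eta$. The fraction in the NO case is then $1/(4D^2)$. Add unused variables so that $n=2^g$ with $g$ large.

Sample $D^g$ *tests*, each a tuple of $g$ independent uniformly random constraints. An *item* is a test together with a choice of one pattern from each of its constraints. There are $B=(DF)^g$ items, and $2n\le B^\eta$. The *score* of an item under an assignment is the fraction of its $gq$ requirements that hold. Put $\delta=1-1/(2q)$. We claim that, with probability $1-o(1)$:

- in the YES case, some assignment gives score 1 to at least $B^{1-\eta}$ items;
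- in the NO case, every assignment gives score above $\delta$ to at most $B^\eta$ items.

In the YES case, a fixed good assignment satisfies all the constraints of a test with probability at least $2^{-g}$. By Chebyshev's inequality, with probability $1-o(1)$ it does so for at least $\frac12(D/2)^g\ge B/(4F)^g\ge B^{1-\eta}$ tests.

In the NO case, a score above $\delta$ implies that more than half of the test's constraints are satisfied. For a fixed assignment, this has probability at most $2^g(4D^2)^{-g/2}=D^{-g}$. The number $X$ of such tests thus has $\mathbb Ee^X\le e^2$, so $\Pr(X\ge n)\le e^{2-n}$. By a union bound over the $2^n$ assignments, with probability $1-o(1)$ each assignment has at most $nF^g\le B^\eta$ items of score above $\delta$.

**The MDP.** Let $h$ be a depth to be chosen below, and let $W=(2nB)^h$. The states are:

- decision states $(\omega,i)$, where $\omega$ is a sequence of fewer than $h$ items and $i$ is a variable;
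- one leaf for each sequence of $h$ items;
- a chain of $h-1$ delay states, and $W$ sinks.

Thus $W\le M\le4W$.

A cycle starts at $(\emptyset,i)$ with $i$ uniform. At $(\omega,i)$, action $b\in\{0,1\}$ selects item $o$ with probability $c(o,i,b)/(gqB)$. Here $c(o,i,b)$ counts the requirements of $o$ that set variable $i$ to $b$, so these probabilities sum to at most 1.

If $o$ is selected, the process moves to $(\omega o,i')$ with $i'$ uniform, or to the leaf $\omega o$ if that sequence has length $h$. If no item is selected, the process uses the delay chain to complete $h$ steps in the cycle and then enters a uniformly random sink. At a leaf or sink, it starts a new cycle with probability $1/W$ and otherwise stays where it is. Actions matter only at decision states.

Under every policy, the chain is unichain and a cycle has mean length $h+W$. A deterministic policy specifies an assignment at each $\omega$. It moves from $\omega$ to $\omega o$ with probability equal to the score of $o$ under that assignment, divided by $nB$.

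Set $p=2^h/(h+W)$, and note that $p\le M^{-1/2}$. By the renewal-reward theorem, the occupancy of a leaf is $p$ times the product of the $h$ scores on its path. Every other state has occupancy at most $2^{-h}p\le\delta^{\eta h}p$.

**Choosing the depth.** With $s=-\log x$,

$$\frac{x\phi'(x)}{\phi(x)}=\kappa(s):=\alpha\beta s^{\alpha-1}-\frac\alpha s,\qquad \frac{x^2\phi''(x)}{\phi(x)}=\kappa^2-\kappa-\kappa'.$$

For large $n$, the function $\phi$ is therefore increasing and convex on $[0,p]$, with $\kappa\ge\beta(\frac12\log M)^{\alpha-1}$ there. It follows that

$$\phi(\delta^{\eta h}p)\le\phi(p)\exp\Big(-\beta\big(\tfrac12\log M\big)^{\alpha-1}\eta h\log\tfrac1\delta\Big)\le\frac{\phi(p)}M, \tag{10}$$

provided $h\ge C(\log M)^{2-\alpha}$ for a constant $C=C(\alpha,\beta,\varepsilon)$.

If $\alpha\ge2$, a constant $h$ suffices, and the MDP has polynomial size. If $1<\alpha<2$, then $\log M=O(h\log n)$ shows that $h=\lceil C'(\log n)^{(2-\alpha)/(\alpha-1)}\rceil$ suffices for a large constant $C'$. The size is then quasi-polynomial.

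**The gap.** In the YES case, use the good assignment at every $\omega$. This gives $\mathrm{OPT}\ge B^{(1-\eta)h}\phi(p)$.

In the NO case, $\mathcal D\subseteq[0,p]^M$, so $H$ is convex on $\mathcal D$ and some deterministic policy is optimal. Under that policy, a state with occupancy above $\delta^{\eta h}p$ must be a leaf whose path has fewer than $\eta h$ scores of size at most $\delta$. There are at most $2^h$ choices for the positions of those low scores. Each such position allows at most $B$ items, and each other position allows at most $B^\eta$. So there are at most $2^hB^{2\eta h}$ such leaves. By (10),

$$\mathrm{OPT}\le(2^hB^{2\eta h}+1)\phi(p)\le B^{3\eta h}\phi(p).$$

The two cases differ by a factor of at least $B^{(1-4\eta)h}$, while $M\le4B^{(1+\eta)h}$. For large $n$, this factor exceeds $4M^{1-\varepsilon}$.

Run the assumed algorithm on this MDP and evaluate its output to within a factor 2, which takes time polynomial in the size of the table. Accept if the estimate exceeds $2B^{3\eta h}\phi(p)$. We accept YES instances with probability at least $1/2-o(1)$ and NO instances with probability $o(1)$. Repetition gives a bounded-error algorithm with the stated running time. ∎
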